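# Model-Based Mean-Field Reinforcement Learning with Polylogarithmic Regret under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mean-Field Control (MFC), a central learner steers an infinite population of identical agents. For unknown dynamics, Pásztor, Bogunovic and Krause proved a regret bound of order $\beta_T^H\sqrt{TI_T}$ over $T$ episodes of length $H$, where $\beta_T$ and $I_T$ measure the complexity of the statistical model. They expected the square root to be unavoidable. We remove it for kernel models, in the same observation model and for every known noise law with a finite first moment. Our algorithm, Flow-UCRL, has regret $\tilde O(\gamma_n^2+T\sqrt{\gamma_n/n})$ for any chosen $n$, where $\gamma_n$ is the maximum information gain of the kernel. This is polylogarithmic in $T$ for linear and squared exponential kernels, and $\tilde O(T^{2d/(\nu+2d)})$ for Matérn kernels of smoothness $\nu$ in dimension $d$. The second term is optimal up to logarithms. For model classes of polynomial size the first term improves to $\gamma_n$, which is also optimal up to logarithms. For Gaussian noise we determine the optimal exponent of $T$, and we show that other sub-Gaussian noise can be strictly harder.

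## 1 Introduction

Multi-agent reinforcement learning becomes intractable as the number of agents grows. MFC avoids this difficulty for identical, cooperating agents by replacing the joint state with the distribution of states. When the dynamics are unknown, the learner must estimate them while controlling the population, and its performance is measured by regret.

Pásztor et al. (2023) introduced the optimistic algorithm M³-UCRL for this problem. Their main theorem states that

$$R_T=O\Big(\beta_TL_r(1+L_\pi)\,\bar L_{T-1}^{H-1}\sqrt{H^3TI_T}\Big),\qquad \bar L_{T-1}=1+2(1+L_\pi)(L_f+2\beta_{T-1}L_\sigma).\tag{1}$$

Here $L_f,L_\pi,L_r,L_\sigma$ are Lipschitz constants, $\beta_T$ scales the confidence intervals, and $I_T$ bounds the sum of the predictive variances at the visited points. The models for which they verify the hypotheses are Gaussian processes (GPs). For these, (1) grows like $\gamma_T^{(H+1)/2}\sqrt T$. They expected the factor $\sqrt{TI_T}$ to be necessary because of lower bounds for squared exponential and Matérn bandits.

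Their learner observes both one noisy trajectory and the flow of population distributions. M³-UCRL uses the flow only as an input to the policy and to the regression. The flow is also evidence about the dynamics. This evidence has no noise, but it is unlabelled: it does not say which agent moved where. It depends nonlinearly on the dynamics, and under rough noise the dependence is not differentiable. We show that the two kinds of data complement each other. The flow controls the first-order effect of a model error, and the trajectory controls what remains.

**Related work.** Optimistic model-based learning with kernels was analysed for a single agent by Chowdhury and Gopalan (2019), Curi et al. (2020) and Kakade et al. (2020). The last of these avoids the factor $\beta_T^H$ under Gaussian noise. All three bounds grow at least like $\sqrt T$.

In MFC, Jusup et al. (2024) add safety constraints to M³-UCRL, and Bayraktar and Kara (2024) study linear function approximation. Huang, Yardim and He (2024) treat general model classes without observing the population. They need order $\epsilon^{-2}$ episodes for accuracy $\epsilon$, with a factor exponential in $H$. Huang, He and Krause (2024) show that MFC can be exponentially harder than mean-field games. Carmona and Laurière (2026) give a recent account of the area. To our knowledge, no published bound for the kernel setting of (1) is below $\sqrt T$.

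For noisy Matérn bandits, regret $T^{(\nu+d)/(2\nu+d)}$ is necessary (Scarlett et al., 2017), and a tuned GP-UCB attains $\tilde O(T^{(\nu+2d)/(2\nu+2d)})$ (Whitehouse et al., 2023). Exact function values allow much faster rates (Iwazaki, 2025a). Those results do not apply here, because our learner never receives exact labelled values. Theorem 3(c) shows that their rates can in fact fail in MFC.

**Main contributions.** We prove a regret bound without the square root for every kernel and every known noise law with a first moment (Theorem 1). The exponent of $T$ does not depend on $H$. The main steps are a potential lemma for losses that satisfy a parallelogram inequality, and the construction of such a loss from the population data. For Gaussian noise we obtain a sharper rate (Theorem 2). Theorem 3 gives lower bounds for both results.

## 2 Problem Statement

The state space $\mathcal S\subseteq\mathbb R^p$ is closed, the action space $\mathcal A$ is a compact subset of a Euclidean space, and $H\ge2$. Let $\mathcal P(\mathcal S)$ be the probability measures on $\mathcal S$ with a finite first moment, with the Wasserstein distance $W_1$. On $\mathcal Z=\mathcal S\times\mathcal A\times\mathcal P(\mathcal S)$ we use the metric

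$$d_{\mathcal Z}(z,z')=|s-s'|+|a-a'|+W_1(\mu,\mu').$$

**System dynamics.** Before episode $t$ the learner picks $\pi_t=(\pi_{t,0},\dots,\pi_{t,H-1})$ from a class $\Pi$, and all agents follow it. The population starts at a known $\mu_{t,0}=\mu_0$. A representative agent starts at $s_{t,0}\sim\mu_0$ and moves by

$$s_{t,h+1}=f(z_{t,h})+\omega_{t,h},\qquad z_{t,h}=\big(s_{t,h},\pi_{t,h}(s_{t,h},\mu_{t,h}),\mu_{t,h}\big).$$

The map $f$ is unknown, and the $\omega_{t,h}$ are independent copies of a random vector $\omega$.

**Mean-field flow.** Let $\rho_{t,h}$ be the law of $(s,\pi_{t,h}(s,\mu_{t,h}),\mu_{t,h})$ for $s\sim\mu_{t,h}$. For a map $g$, let $\Phi_g(\rho)$ be the law of $g(z)+\omega$ with $z\sim\rho$ independent of $\omega$. The population evolves by

$$\mu_{t,h+1}=\Phi_f(\rho_{t,h}).$$

As in Pásztor et al. (2023), the learner observes $s_{t,h}$ and $\mu_{t,h}$ at every step. It therefore knows $\rho_{t,h}$. Conditionally on the earlier episodes, $z_{t,h}\sim\rho_{t,h}$.

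**Performance metric.** The reward $r$ is known. Let $\mathbb J(\pi,g)$ be the expectation of $\sum_{h=0}^{H-1}r(z_h)$ under the policy $\pi$ and dynamics $g$. The regret is

$$R_T=\sum_{t=1}^T\Big(\sup_{\pi\in\Pi}\mathbb J(\pi,f)-\mathbb J(\pi_t,f)\Big).$$

**Assumption 1.** The law of $\omega$ is known and $\mathbb E|\omega|\le\sigma$. The map $f$ belongs to a known class $\mathcal F$ of $L_f$-Lipschitz maps $g:\mathcal Z\to\mathbb R^p$ such that $g(z)+\omega\in\mathcal S$ almost surely for each $z$.

**Assumption 2.** The reward is $L_r$-Lipschitz. Admissible policies satisfy $|\pi_h(s,\mu)-\pi_h(s',\mu')|\le L_\pi(|s-s'|+W_1(\mu,\mu'))$.

**Assumption 3.** There is a known continuous kernel $k$ on $\mathcal Z\times[p]$ with $k(x,x)\le1$, and a known $B>0$, such that every $g\in\mathcal F$ has norm $\|g\|_k\le B$ in the reproducing kernel Hilbert space $\mathcal H_k$.

The maximum information gain is

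$$\gamma_n=\sup_{x_1,\dots,x_n\in\mathcal Z\times[p]}\tfrac12\log\det\big(I+[k(x_i,x_j)]_{i,j}\big).$$

These assumptions hold in the GP setting of Pásztor et al. (2023, Assumptions 2, 5 and 6), with $\mathcal F$ the members of the ball of radius $B$ that keep the state in $\mathcal S$. Their planning step also uses the noise law. We do not need the noise to be sub-Gaussian or to have a density.

## 3 The Flow-UCRL Algorithm

The inputs are $T$, a confidence level $\delta\in(0,1)$, an integer $n\ge1$, and a number $\Gamma$ with $\max\{1,\gamma_n\}\le\Gamma\le n$. Put

$$M=\sigma+pB,\qquad \varepsilon=\sqrt{\Gamma/n},\qquad J=\big\lceil\tfrac12\log_2(1/\varepsilon)\big\rceil,\qquad \tau_j=2^{-j}\sqrt\varepsilon\quad(0\le j\le J),$$

$$b=\min\{3\Gamma,\log|\mathcal F|\}+2\log\frac{H(J+1)}\delta,\qquad Y_j=b+\frac T{n\tau_j^2}.$$

Here $\log|\mathcal F|=\infty$ for an infinite class. Note that $b\ge1$ and $\tau_J\le\varepsilon$.

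**Statistical model.** The learner blurs its observations at each scale $\tau_j$. Let $\zeta\sim N(0,I_p/p)$, and let $q_j$ be the density of $\omega+M\tau_j\zeta$. Using independent copies of $\zeta$, form

$$y_{t,h,j}=s_{t,h+1}+M\tau_j\zeta_{t,h,j}.$$

Let $G_j$ be uniform on $\mathcal F$ if $\log|\mathcal F|\le3\Gamma$. Otherwise let $G_j$ be a centred GP with covariance $\frac{nM^2\tau_j^2}{p^2T}k$. The Bayesian forecast for step $h$ and scale $j$ is

$$\hat q_{t,h,j}(y\mid z)=\frac{\mathbb E\big[q_j(y-G_j(z))\prod_{i<t}q_j(y_{i,h,j}-G_j(z_{i,h}))\big]}{\mathbb E\big[\prod_{i<t}q_j(y_{i,h,j}-G_j(z_{i,h}))\big]},$$

where the expectations are over $G_j$ only. Write $\mathrm{He}(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ for the Hellinger distance.

**Algorithm.** Let $\mathcal F_t$ consist of the $g\in\mathcal F$ such that, for all $h\le H-2$,

$$\Phi_g(\rho_{i,h})=\mu_{i,h+1}\quad\text{for all } i\le t,\tag{2}$$

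$$\sum_{i\le t}\int\mathrm{He}^2\big(\hat q_{i,h,j}(\cdot\mid z),\,q_j(\cdot-g(z))\big)\,\rho_{i,h}(dz)\le Y_j\quad\text{for all } j\le J.\tag{3}$$

> **Algorithm 1 (Flow-UCRL).** Set $\mathcal F_0=\mathcal F$. For $t=1,\dots,T$:
> 1. Choose $(\pi_t,f_t)$ maximising $\mathbb J(\pi,g)$ over $\Pi\times\mathcal F_{t-1}$. If $\mathcal F_{t-1}$ is empty, choose arbitrarily.
> 2. Run $\pi_t$ and record the trajectory and the flow.
> 3. Update the forecasts and form $\mathcal F_t$.

Like Pásztor et al., we study statistical complexity and assume an oracle that returns a measurable maximiser in step 1.

## 4 Theoretical Analysis

All proofs are in the appendices. Put $L=2L_f(1+L_\pi)$ and

$$\Lambda_H=2L_r(1+L_\pi)\sum_{h=1}^{H-1}\sum_{i=0}^{h-1}L^i\ \le\ 2L_r(1+L_\pi)H(1+L)^{H-2}.$$

The base $1+L$ is that of (1) with the term containing $\beta_{T-1}L_\sigma$ deleted.

**General regret bound.**

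**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, Flow-UCRL satisfies*

$$R_T\le C\Lambda_HM\Big(b\,\Gamma+T\sqrt{\Gamma/n}\,\log(2n)\Big),$$

*where $C$ is a universal constant. In particular, for $n=T^2$ and $\Gamma=\max\{1,\gamma_{T^2}\}$,*

$$R_T=O\big(\Lambda_HM\,\Gamma\,(\Gamma+\log(HT/\delta))\big).$$

The bound depends on the noise only through $\sigma$. It applies equally to Gaussian, uniform, discrete and singular laws.

The proof starts from the one-step errors $e_{t,h}=W_1(\Phi_{f_t}(\rho_{t,h}),\mu_{t,h+1})$. Optimism gives

$$R_T\le\sum_{h=0}^{H-2}c_h\sum_{t=1}^Te_{t,h},\qquad c_h\ge0,\quad\sum_hc_h=\Lambda_H.\tag{4}$$

Bounding $e_{t,h}$ by $\int|f_t-f|\,d\rho_{t,h}$ would give a square root again. Instead, we write $e_{t,h}$ through a Lipschitz test function and split that function into scales. At the coarse scale, the error is an almost additive function of $f_t-f$. By (2) it vanishes on earlier episodes, and its failure to be additive is of second order in Hellinger distance. A potential argument turns these two facts into a bound on the cumulative error. The fine scales have small amplitude, and (3) controls them directly.

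**Bounds for Gaussian process models.** Taking $n=\lceil T^{2/(1+3\alpha)}\rceil$ and $\Gamma\asymp n^\alpha$ in Theorem 1 gives the following.

**Corollary 1.** *If $\gamma_n=O(n^\alpha)$ with $0<\alpha<1$, then $R_T=\tilde O(T^{4\alpha/(1+3\alpha)})$ with probability at least $1-\delta$.*

This is sublinear for every $\alpha<1$, whereas (1) is sublinear only for $\alpha<1/(H+1)$. For $\alpha<1/3$, and hence throughout that range, it is also of smaller order than $\sqrt{T\cdot T^\alpha}$.

Gaussian noise allows more.

**Theorem 2.** *Suppose in addition that $\omega\sim N(0,\varsigma^2I_p)$ with $\varsigma>0$, and that $\gamma_m\le C_0m^\alpha$ for all $m$, where $0<\alpha<1$. Put $\kappa=(1-\alpha)/(2\alpha)$ and fix $\kappa'\in(0,\kappa)$. With probability at least $1-\delta$, Flow-UCRL satisfies*

$$R_T\le C'\Lambda_H\sum_{t=1}^Tt^{-\kappa'},$$

*where $C'$ depends only on $\alpha,\kappa',C_0,p,B,\varsigma$. In particular, the regret is bounded if $\alpha<1/3$.*

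For examples, let the $p$ outputs be independent under $k$. Let the kernel depend on $z$ through a Lipschitz map into $[0,1]^d$, whose coordinates may include statistics of $\mu$. Then $\gamma_n$ is $O(\log n)$, $O(\log^{d+1}n)$ and $\tilde O(n^{d/(2\nu+d)})$ for the linear, squared exponential and Matérn ($\nu>1/2$) kernels respectively (Srinivas et al., 2010; Vakili et al., 2021; Iwazaki, 2025b). The resulting orders in $T$ are as follows.

| Kernel | Bound (1) | Theorem 1, any noise | Theorem 2, Gaussian noise |
|---|---|---|---|
| Linear | $\sqrt T(\log T)^{(H+1)/2}$ | $\log^2T$ | $1$ |
| Squared exponential | $\sqrt T(\log T)^{(d+1)(H+1)/2}$ | $(\log T)^{2d+2}$ | $1$ |
| Matérn | $\tilde O\big(T^{\frac12+\frac{(H+1)d}{4\nu+2d}}\big)$ | $\tilde O\big(T^{\frac{2d}{\nu+2d}}\big)$ | $T^{1-\nu/d+o(1)}$ if $\nu\le d$, and $1$ otherwise |

**Lower bounds.** The minimax regret of a problem is $\inf\sup_{f\in\mathcal F}\mathbb ER_T$. The infimum is over all learners that see the trajectory and the exact flow.

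**Theorem 3.** *For each $T\ge1$ there are problems satisfying Assumptions 1–3, with $H=2$, $p=1$, $L_f\le2$, $L_r=1$, $L_\pi=0$ and $\sigma\le2$, as follows.*

*(a) For $1\le\Gamma\le n$, a problem with standard Gaussian noise, $B=1$, $|\mathcal F|\le2T$ and $\gamma_n\le\Gamma$ has minimax regret at least*

$$\tfrac12\max\Big\{T\sqrt{\Gamma/n},\ \min\big\{T,\lfloor\Gamma/\log(1+n)\rfloor\big\}\Big\}.$$

*(b) For $0<\alpha<1$, a problem with standard Gaussian noise, $B=1$ and $\gamma_n\le n^\alpha/\alpha$ for all $n$ has minimax regret at least $\frac12T^{1-\kappa}$.*

*(c) For $0<\alpha<1$, a problem with symmetric sub-Gaussian noise, $B\le C_\alpha$ and $\gamma_n\le C_\alpha n^\alpha$ for all $n$ has minimax regret at least $c_\alpha T^\alpha$. The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.*

By (a), the second term of Theorem 1 is optimal up to its logarithm. When $|\mathcal F|$ is polynomial in $T$, the factor $b$ is logarithmic, so for $\Gamma\le T$ the whole bound is optimal up to logarithms. By (b), the exponent in Theorem 2 is optimal. By (c), Theorem 2 does not extend to all sub-Gaussian noise. The optimal exponent for general noise lies between $\alpha$ and $4\alpha/(1+3\alpha)$.

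**Remark 1 (calibration alone is not enough).** Theorem 1 uses Assumption 3, whereas (1) is stated for any calibrated model, that is, any band of half-width $\beta_t\boldsymbol\sigma_t$ that contains $f$ with high probability. In that generality the square root is needed. In Appendix D.1 with $N=T$, the band with centre zero, $\beta_t=1$ and $\boldsymbol\sigma_t\equiv\eta$ is calibrated. Its variances at the visited points sum to $I_T=2T\eta^2$, and the minimax regret is at least $\sqrt{TI_T/8}$.

Conversely, optimism over the members of $\mathcal F$ in a calibrated band gives $e_{t,h}\le2\beta_T\int|\boldsymbol\sigma_{t-1}|\,d\rho_{t,h}$. By (4) and Cauchy–Schwarz, its expected regret on the calibration event is at most $2\Lambda_H\beta_T\sqrt{TI_T}$. Theorem 1 goes below this rate by using the information gain at sample sizes larger than $T$.

## 5 Conclusion

A learner that checks its models against the observed population flow avoids the square root in the regret of kernel MFC, whatever the known noise law. Three questions remain open here:

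1. For a full RKHS ball, the first term of the optimal bound lies between $\gamma_n$ and $\gamma_n^2$ up to logarithms, and we do not determine it.
2. The factor $\Lambda_H$ no longer depends on $T$, but it is still exponential in $H$ when $L>1$.
3. We do not give an efficient implementation of the planning step.

## Appendix A. Preliminaries

We use Kantorovich–Rubinstein duality: $W_1(\mu,\mu')$ is the maximum of $\int u\,d(\mu-\mu')$ over 1-Lipschitz $u:\mathbb R^p\to\mathbb R$. Write $\phi(x)=k(x,\cdot)$. The first lemma is a form of the standard greedy design bound.

**Lemma 1.** *For each $n$ there is an operator $\mathsf V_n=I+\sum_{i\le n}\phi(x_i)\otimes\phi(x_i)$ with*

$$\log\det\mathsf V_n\le2\gamma_n,\qquad\sup_x\langle\phi(x),\mathsf V_n^{-1}\phi(x)\rangle\le4\gamma_n/n.$$

*Moreover, let $G$ be a standard Gaussian vector in a finite-dimensional subspace of $\mathcal H_k$, let $\rho$ be a probability measure on $\mathcal Z$, and let $c\ge1$. Then*

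$$\mathbb E\exp\Big(-\frac{cn}{2p}\int|G(z)|^2\rho(dz)\Big)\ge e^{-3c\gamma_n}.\tag{5}$$

*Proof.* Choose $x_i$ so that $w_i=\langle\phi(x_i),\mathsf V_{i-1}^{-1}\phi(x_i)\rangle\le1$ is at least $3/4$ of its supremum over $x$. Then $\sum_i\log(1+w_i)=\log\det\mathsf V_n\le2\gamma_n$. Since $\mathsf V_n\succeq\mathsf V_{i-1}$, the supremum for $\mathsf V_n$ is at most $\frac4{3n}\sum_iw_i\le\frac{8\gamma_n}{3n\log2}\le4\gamma_n/n$.

Let $\Sigma=\frac1p\sum_l\int\phi(z,l)\otimes\phi(z,l)\,\rho(dz)$, a trace-class operator. Compression to a subspace can only lower its eigenvalues. So minus the logarithm of the left side of (5) is at most $\frac12\log\det(I+cn\Sigma)\le\frac c2\log\det(I+n\Sigma)$. Finally,

$$\log\det(I+n\Sigma)\le\log\det(\mathsf V_n+n\Sigma)\le\log\det\mathsf V_n+n\operatorname{tr}(\mathsf V_n^{-1}\Sigma)\le6\gamma_n.\qquad\square$$

**Lemma 2.** *Let $\mathbb E|\omega|\le1$ and $0<\tau\le1$. Let $q$ be the density of $\omega+\tau\zeta$, and put $\mathfrak h(x)=\mathrm{He}(q,q(\cdot-x))\le\sqrt2$.*

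*(i) The function $\mathfrak h$ is even and subadditive, and $|\mathfrak h(x+w)^2+\mathfrak h(x-w)^2-2\mathfrak h(x)^2|\le2\mathfrak h(w)^2$.*

*(ii) We have $\mathfrak h(x)^2\le p|x|^2/(4\tau^2)$. If $|x|\le2$, then $|x|\le36\,\mathfrak h(x)$.*

*(iii) Let $V(x)=\int v(x+y)q(y)\,dy$. If $v$ is bounded, then $|V(x+w)-V(x)|\le2\|v\|_\infty\mathfrak h(w)$. If $v$ is 1-Lipschitz, then*

$$|V(x+w'+w)-V(x+w')-V(x+w)+V(x)|\le2|w'|\,\mathfrak h(w).\tag{6}$$

*Proof.* (i) Evenness and subadditivity follow from translation invariance and the triangle inequality in $L^2$. By Plancherel, $\mathfrak h(x)^2=\int(1-\cos\xi\cdot x)\,m(d\xi)$ for a finite positive measure $m$. The second difference of the integrand is $2\cos(\xi\cdot x)(1-\cos\xi\cdot w)$, which gives the inequality.

(ii) Convolution with the law of $\omega$ does not increase Hellinger distance. Hence $\mathfrak h(x)^2\le2(1-e^{-p|x|^2/(8\tau^2)})$, which gives the first bound. By Cauchy–Schwarz,

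$$\|q-q(\cdot-x)\|_1\le2\mathfrak h(x).\tag{7}$$

By Markov's inequality, $q$ gives mass at least $3/4$ to the open ball of radius $8$ about the origin. For $0<|x|\le2$ let $i=\lceil16/|x|\rceil\le18/|x|$. The shift of $q$ by $ix$ gives that ball mass at most $1/4$. So (7) and subadditivity give $1/2\le\mathfrak h(ix)\le i\,\mathfrak h(x)$.

(iii) The first claim follows from (7). For the second, apply the first to $v(\cdot+w')-v$. $\square$

## Appendix B. Regret Bound Proof

### B.1 Reduction to one-step errors

**Lemma 3.** *If $f\in\mathcal F_{t-1}$ for all $t\le T$, then (4) holds.*

*Proof.* By optimism, the regret of episode $t$ is at most $\mathbb J(\pi_t,f_t)-\mathbb J(\pi_t,f)$. Let $\tilde\mu_h$ and $\tilde\rho_h$ be the laws generated by $(\pi_t,f_t)$, and put $w_h=W_1(\tilde\mu_h,\mu_{t,h})$.

An optimal coupling of the states gives a coupling of $\tilde\rho_h$ and $\rho_{t,h}$ with expected $d_{\mathcal Z}$-distance at most $2(1+L_\pi)w_h$. The expected rewards at step $h$ therefore differ by at most $2L_r(1+L_\pi)w_h$. Since $f_t$ is $L_f$-Lipschitz,

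$$w_{h+1}\le W_1\big(\Phi_{f_t}(\tilde\rho_h),\Phi_{f_t}(\rho_{t,h})\big)+e_{t,h}\le Lw_h+e_{t,h}.$$

As $w_0=0$, we get (4) with $c_i=2L_r(1+L_\pi)\sum_{h=i+1}^{H-1}L^{h-1-i}$. $\square$

For the rest of Appendix B we fix a step $h\le H-2$ and drop it from the notation. We divide the outputs of all maps, the noise and the observations $y$ by $M$. This preserves Hellinger distances and divides $e_t$ by $M$. We may therefore assume

$$M=1,\qquad\mathbb E|\omega|\le1,\qquad\|g\|_k\le1/p\ \text{ and }\ |g(z)|\le1\quad\text{for } g\in\mathcal F.$$

Let $\mathfrak h_j$ be the function of Lemma 2 for $\tau=\tau_j$, and put $\Delta_t=f_t-f$. The letter $C$ denotes universal constants.

### B.2 Calibration

The next proof combines a log-loss bound in the style of Kakade et al. (2005) with the usual passage from log-loss to Hellinger distance (see Foster et al., 2021).

**Lemma 4.** *With probability at least $1-\delta$, we have $f\in\mathcal F_t$ for all $t\le T$. On this event, for every step, every $j$ and every $t\le T$,*

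$$\sum_{i<t}\int\mathfrak h_j(\Delta_t(z))^2\rho_i(dz)\le4Y_j.\tag{8}$$

*Proof.* The map $f$ always satisfies (2). Fix $j$ and drop it from the notation. Put $F_t(g)=\prod_{i\le t}q(y_i-g(z_i))$. The forecasts telescope, so $\prod_{i\le t}\hat q_i(y_i\mid z_i)=\mathbb EF_t(G)$. We claim that for all data

$$\log\frac{F_t(f)}{\mathbb EF_t(G)}\le\min\{3\Gamma,\log|\mathcal F|\}+\frac T{2n\tau^2}.\tag{9}$$

For the uniform prior this is immediate. For the GP prior, we may take $G$ to be Gaussian with covariance $vI$, where $v=n\tau^2/(p^2T)$, on the span of $f$ and the $\phi(z_i,l)$. Shifting by $f$ and then averaging over $\pm G$ gives

$$\mathbb EF_t(G)=e^{-\|f\|_k^2/2v}\,\mathbb E\big[F_t(f+G)e^{-\langle f,G\rangle/v}\big]\ge e^{-\|f\|_k^2/2v}\,\mathbb E\sqrt{F_t(f+G)F_t(f-G)}.$$

The density $q$ is a mixture of Gaussians with covariance $\tau^2I/p$. By Cauchy–Schwarz, $\sqrt{q(y+x)q(y-x)}\ge q(y)e^{-p|x|^2/(2\tau^2)}$. Hence

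$$\frac{\mathbb EF_t(G)}{F_t(f)}\ge e^{-T/(2n\tau^2)}\,\mathbb E\exp\Big(-\frac p{2\tau^2}\sum_{i\le t}|G(z_i)|^2\Big)\ge e^{-T/(2n\tau^2)-3\gamma_n}.$$

The last step is (5) for $G/\sqrt v$, with $c=1$ and the empirical measure of $z_1,\dots,z_t$. This proves (9).

Let $a_i$ be the $i$-th summand in (3) for $g=f$. Given the earlier episodes, $\sqrt{\hat q_i(y_i\mid z_i)/q(y_i-f(z_i))}$ has mean $1-a_i/2\le e^{-a_i/2}$. Therefore

$$\big(\mathbb EF_t(G)/F_t(f)\big)^{1/2}\exp\Big(\tfrac12\sum_{i\le t}a_i\Big)$$

is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $H(J+1)/\delta$ with probability at most $\delta/(H(J+1))$. Otherwise (9) gives $\sum_{i\le t}a_i\le Y_j$ for all $t\le T$. A union bound over steps and scales proves the first claim.

On this event both $f$ and $f_t$ satisfy (3) at time $t-1$. The triangle inequality gives (8). $\square$

### B.3 A potential lemma

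The following lemma takes the place of the elliptical potential and eluder arguments (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013; Liu et al., 2022). The losses need not be convex, or even monotone along rays.

**Lemma 5.** *Let $K\ge2$, $\epsilon_0\ge0$ and $\lambda>0$. Let $\ell_1,\dots,\ell_T:\mathcal H_k\to[0,\infty)$ be even and continuous, with*

$$\ell_t(g+w)+\ell_t(g-w)\le2\ell_t(g)+K\ell_t(w),\tag{10}$$

$$\ell_t(g)\le\epsilon_0+\lambda p\int|g|^2d\rho_t\tag{11}$$

*for all $g,w$. Suppose that $\|\Delta_t\|_k\le2/p$ and $\sum_{i\le t}\ell_i(\Delta_t)\le Y$ for every $t$, where $Y\ge\lambda T/n$. Then*

$$\sum_{t\le T}\ell_t(\Delta_t)\le8(K+2)\,(T\epsilon_0+24KY\gamma_n).$$

*Proof.* Work in the span of $\Delta_1,\dots,\Delta_T$. Put $\eta=1/(2KY)$ and

$$\Psi_t(g)=\frac{p^2}{16}\|g\|_k^2+\eta\sum_{i<t}\ell_i(g),\qquad Z_t=\int e^{-\Psi_t(g)}dg.$$

Let $\mathsf P_t$ have density $e^{-\Psi_t}/Z_t$. This density is even, so the Kullback–Leibler divergence from $\mathsf P_t$ to its translate by $\pm\Delta_t$ equals

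$$\tfrac12\,\mathbb E_{\mathsf P_t}\big[\Psi_t(g+\Delta_t)+\Psi_t(g-\Delta_t)-2\Psi_t(g)\big]\le\frac{p^2}{16}\|\Delta_t\|_k^2+\frac{\eta KY}2\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$.

Let $O=\{g:\ell_t(g)<\ell_t(\Delta_t)/(K+2)\}$. By (10), $\ell_t(\Delta_t)\le2\ell_t(g+\Delta_t)+K\ell_t(g)$ for every $g$. So $O$ and $O+\Delta_t$ are disjoint. Their probabilities differ by at most $1/2$, and hence $\mathsf P_t(O)\le3/4$. With $x_t=\eta\ell_t(\Delta_t)/(K+2)\le1$, it follows that

$$\frac{Z_{t+1}}{Z_t}=\mathbb E_{\mathsf P_t}e^{-\eta\ell_t}\le1-\tfrac14(1-e^{-x_t})\le e^{-x_t/8}.$$

The measure $\mathsf P_1$ is the law of $\sqrt8\,G/p$ with $G$ standard Gaussian. Let $\bar\rho=\frac1T\sum_t\rho_t$, and note that $8\eta\lambda T\le2n$. By (11), and by (5) with $c=4$,

$$\frac{Z_{T+1}}{Z_1}\ge e^{-\eta T\epsilon_0}\,\mathbb E\exp\Big(-\frac{2n}p\int|G|^2d\bar\rho\Big)\ge e^{-\eta T\epsilon_0-12\gamma_n}.$$

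Thus $\sum_tx_t\le8(\eta T\epsilon_0+12\gamma_n)$, which is the claim. $\square$

### B.4 A loss built from the population data

Fix a probability measure $\rho$ on $\mathcal Z$ and a 1-Lipschitz function $u$. Put $V(x)=\int u(x+y)q_0(y)\,dy$. For $g\in\mathcal H_k$ define

$$A(g)=\int\big[V(f+g)-V(f)\big]d\rho,\qquad\psi(g)=\frac12\int\big[V(f+g)-V(f-g)\big]d\rho,$$

$$Q(g)=\int\big[|g|^2+\mathfrak h_0(g)^2\big]d\rho,\qquad\ell(g)=\sqrt{\psi(g)^2+Q(g)^2}.$$

Inside the integrals, $f$ and $g$ are evaluated at $z$.

**Lemma 6.** *The function $\ell$ is even and continuous. It satisfies (10) with $K=39$, and (11) for $\rho$ with $\epsilon_0=\varepsilon$ and $\lambda=2/\varepsilon$. Moreover,*

$$|A(g)|\le2\ell(g),\qquad\ell(g)\le|A(g)|+2Q(g).\tag{12}$$

*Proof.* The function $\psi$ is odd, $Q$ is even, and both are continuous. By (6),

$$|V(x+w)+V(x-w)-2V(x)|\le2|w|\,\mathfrak h_0(w)\le|w|^2+\mathfrak h_0(w)^2.$$

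So $|A-\psi|\le Q/2$, which gives (12).

Since $V$ is 1-Lipschitz, $|\psi(g)|\le\int|g|\,d\rho\le\varepsilon+\frac1{4\varepsilon}\int|g|^2d\rho$. Since $\tau_0^2=\varepsilon\le1$, Lemma 2(ii) gives $Q(g)\le(1+\frac p{4\varepsilon})\int|g|^2d\rho$. Adding these proves (11).

It remains to prove (10). For fixed $z$, the function $x\mapsto\frac12[V(f(z)+x)-V(f(z)-x)]$ vanishes at zero and also satisfies (6). Integrating over $\rho$ and using Cauchy–Schwarz,

$$|\psi(g\pm w)-\psi(g)|\le|\psi(w)|+2\sqrt{Q(g)Q(w)},\qquad|\psi(g+w)+\psi(g-w)-2\psi(g)|\le Q(w).$$

By Lemma 2(i) and Minkowski's inequality, $\sqrt Q$ is subadditive. Together with the last claim of Lemma 2(i), this gives

$$|Q(g\pm w)-Q(g)|\le Q(w)+2\sqrt{Q(g)Q(w)},\qquad|Q(g+w)+Q(g-w)-2Q(g)|\le2Q(w).$$

Let $\mathbf v(g)=(\psi(g),Q(g))\in\mathbb R^2$, so that $\ell=|\mathbf v|$. Put $\mathbf d_\pm=\mathbf v(g\pm w)-\mathbf v(g)$. The four inequalities imply

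$$|\mathbf d_\pm|\le2\ell(w)+4\sqrt{\ell(g)\ell(w)},\qquad|\mathbf d_++\mathbf d_-|\le3\ell(w).$$

If $\ell(g)\le\ell(w)$, then $|\mathbf d_\pm|\le6\ell(w)$, and (10) follows from the triangle inequality. Otherwise $\ell(g)>0$ and $|\mathbf d_\pm|^2\le36\,\ell(g)\ell(w)$. By the AM–GM inequality,

$$|\mathbf v+\mathbf d|\le|\mathbf v|+\frac{\langle\mathbf v,\mathbf d\rangle}{|\mathbf v|}+\frac{|\mathbf d|^2}{2|\mathbf v|}.$$

Adding this for $\mathbf d_+$ and $\mathbf d_-$ gives $\ell(g+w)+\ell(g-w)\le2\ell(g)+3\ell(w)+36\ell(w)$. $\square$

### B.5 Proof of Theorem 1

Work on the event of Lemma 4. The rest of the argument is deterministic. Let $u_t$ be a 1-Lipschitz function attaining $e_t$ in the dual formula, so that

$$e_t=\int\big[U_t(f_t)-U_t(f)\big]d\rho_t,\qquad U_t(x)=\mathbb Eu_t(x+\omega).\tag{13}$$

Put $U_{t,j}(x)=\int u_t(x+y)q_j(y)\,dy$. Let $A_t,Q_t,\ell_t$ be the functions of B.4 for $(\rho_t,u_t)$, so that $V=U_{t,0}$ there.

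**Step 1: Splitting into scales.** Since $\mathbb E|\zeta|\le1$, we have $|U_t-U_{t,J}|\le\tau_J\le\varepsilon$. For $j\ge1$ we have $\tau_{j-1}^2=\tau_j^2+3\tau_j^2$. Hence

$$(U_{t,j}-U_{t,j-1})(x)=\int v(x+y)q_j(y)\,dy,\qquad v=u_t-\mathbb Eu_t(\cdot+\sqrt3\,\tau_j\zeta),$$

and $\|v\|_\infty\le2\tau_j$. Lemma 2(iii) and (12) give

$$e_t\le2\varepsilon+2\ell_t(\Delta_t)+4\sum_{j=1}^J\tau_j\int\mathfrak h_j(\Delta_t)\,d\rho_t.\tag{14}$$

**Step 2: The coarse scale.** For $i<t$, condition (2) says $\Phi_{f_t}(\rho_i)=\Phi_f(\rho_i)$. Integrating $x\mapsto\mathbb Eu_i(x+\tau_0\zeta)$ against both sides gives $A_i(\Delta_t)=0$. By (12), Lemma 2(ii) and (8),

$$\sum_{i<t}\ell_i(\Delta_t)\le2\sum_{i<t}Q_i(\Delta_t)\le2(36^2+1)\cdot4Y_0.$$

Also $\ell_t(\Delta_t)\le8\le8Y_0$. So Lemma 5 applies with $Y=CY_0$ and the parameters of Lemma 6, because $\lambda T/n=2T/(n\tau_0^2)\le2Y_0$. Using $\Gamma/n=\varepsilon^2$,

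$$\sum_t\ell_t(\Delta_t)\le C(T\varepsilon+Y_0\Gamma)=C(b\Gamma+2T\varepsilon).$$

**Step 3: The fine scales.** Fix $j\ge1$. By Lemma 2, the losses $g\mapsto\int\mathfrak h_j(g)^2d\rho_t$ satisfy (10) with $K=2$, and (11) with $\epsilon_0=0$ and $\lambda=\tau_j^{-2}$. By (8) and $\mathfrak h_j^2\le2$, we may take $Y=6Y_j\ge\lambda T/n$. Lemma 5 gives $\sum_t\int\mathfrak h_j(\Delta_t)^2d\rho_t\le CY_j\Gamma$. By Cauchy–Schwarz,

$$\tau_j\sum_t\int\mathfrak h_j(\Delta_t)\,d\rho_t\le C\tau_j\sqrt{TY_j\Gamma}\le C\big(\tau_j\sqrt{Tb\Gamma}+T\varepsilon\big).$$

**Combining the steps.** We have $\sum_{j\ge1}\tau_j\le\sqrt\varepsilon$ and $\sqrt{T\varepsilon\cdot b\Gamma}\le T\varepsilon+b\Gamma$. Summing (14) over $t$ therefore gives

$$\sum_te_t\le C\big(b\Gamma+(J+1)T\varepsilon\big).$$

Finally $J+1\le C\log(2n)$. Restoring the factor $M$ and applying Lemma 3 proves the theorem. $\square$

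**Remark 2.** Condition (2) was used only in Step 2. If it is relaxed to $W_1(\Phi_g(\rho_{i,h}),\mu_{i,h+1})\le M/T$, then $|A_i(\Delta_t)|\le1/T$ and $Y$ grows by at most one. Theorem 1 is unchanged, so (2) need not be enforced exactly.

## Appendix C. Gaussian Noise

We prove Theorem 2. The determinant argument follows the analysis of greedy reduced bases by DeVore et al. (2013). That analytic maps roughly preserve polynomial approximation rates is an idea of Cohen and DeVore (2016).

Fix a step, work on the event of Lemma 4, and define $U_t$ as in (13), without rescaling. Constants may now depend on the parameters listed in Theorem 2.

**Step 1: The features lie in a thin ellipsoid.** Let $E_m$ be spanned by the eigenvectors of $\mathsf V_m$ with eigenvalue at least $2$. By Lemma 1,

$$\dim E_m\le3\gamma_m,\qquad\operatorname{dist}(\phi(x),E_m)^2\le8\gamma_m/m.$$

Let $F_j=E_1+E_2+E_4+\dots+E_{2^j}$ and $F_{-1}=\{0\}$. Let $P_j$ be the orthogonal projection onto $F_j\ominus F_{j-1}$. Since $(1-\alpha)/2=\alpha\kappa$,

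$$\operatorname{rank}P_j\le C2^{\alpha j},\qquad\|P_j\phi(x)\|\le C2^{-\alpha\kappa j},\qquad\phi(x)=\sum_jP_j\phi(x).$$

Choose $\kappa''\in(\kappa',\kappa)$ and put

$$W=c\sum_j2^{-\alpha\kappa''j}P_j,\qquad\tilde\phi(x)=c^{-1}\sum_j2^{\alpha\kappa''j}P_j\phi(x).$$

For a large enough constant $c$ we have $\phi=W\tilde\phi$, $\|\tilde\phi(x)\|\le1$ and $\operatorname{tr}W^{1/\kappa'}\le C$.

**Step 2: Linearisation by tensor powers.** Every partial derivative of $U_i$ of order $m\ge1$ is bounded by $\varsigma^{1-m}\sqrt{m!}$. To see this, put one derivative on $u_i$ and the others on the Gaussian density, and use the $L^2$ norms of the Hermite polynomials. So the Taylor series of $U_i$ about any point converges to $U_i$ everywhere. Since $\Delta_t(z,l)=\langle\tilde\phi(z,l),W\Delta_t\rangle$,

$$\mathsf A_{it}:=\int\big[U_i(f_t)-U_i(f)\big]d\rho_i=\sum_{m\ge1}\big\langle X_{i,m},W^{\otimes m}\Delta_t^{\otimes m}\big\rangle,$$

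where

$$X_{i,m}=\frac1{m!}\sum_{l_1,\dots,l_m}\int\partial_{l_1\cdots l_m}U_i(f(z))\ \tilde\phi(z,l_1)\otimes\dots\otimes\tilde\phi(z,l_m)\,\rho_i(dz).$$

The norm of $X_{i,m}$ is at most $a_m=p^m\varsigma^{1-m}/\sqrt{m!}$. On $\bigoplus_{m\ge1}\mathcal H_k^{\otimes m}$ define

$$\mathbf X_i=\bigoplus_m\frac{X_{i,m}}{2^ma_m},\qquad\boldsymbol\Theta_t=\bigoplus_m\frac{\Delta_t^{\otimes m}}{(4B)^m},\qquad\mathbf W=\bigoplus_ma_m(8B)^mW^{\otimes m}.$$

Then $\|\mathbf X_i\|\le1$, $\|\boldsymbol\Theta_t\|\le1$ and $\mathsf A_{it}=\langle\mathbf X_i,\mathbf W\boldsymbol\Theta_t\rangle$. The factorial in $a_m$ gives

$$\operatorname{tr}\mathbf W^{1/\kappa'}=\sum_m\big(a_m(8B)^m\big)^{1/\kappa'}\big(\operatorname{tr}W^{1/\kappa'}\big)^m\le C.$$

So the $j$-th largest eigenvalue of $\mathbf W$ is at most $Cj^{-\kappa'}$.

**Step 3: A triangular determinant.** By (2), $\mathsf A_{it}=0$ for $i<t$. Also $\mathsf A_{tt}=e_t$. For any set $I$ of $N$ episodes, taking exterior powers gives

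$$\prod_{t\in I}e_t=\det(\mathsf A_{it})_{i,t\in I}=\Big\langle\bigwedge_{i\in I}\mathbf X_i,\ (\wedge^N\mathbf W)\bigwedge_{t\in I}\boldsymbol\Theta_t\Big\rangle\le\|\wedge^N\mathbf W\|\le C^N(N!)^{-\kappa'}.$$

Choose $I$ to index the $N$ largest errors. Then the $N$-th largest error is at most $CN^{-\kappa'}$. Summing over $N\le T$ and applying Lemma 3 proves Theorem 2. $\square$

## Appendix D. Lower Bounds

We prove Theorem 3. In both constructions $\mathcal S=\mathbb R$, the actions are finitely many distinct integers, policies are constant, and the reward depends only on the state.

The dynamics contain the factor $\chi(\mu)=(1-2W_1(\mu,\mu_0))_+$. It equals one at step $0$ and will vanish at step $1$. So only the first action matters, and only the first transition is informative.

We use one elementary bound. If $k$ has a feature map in $\mathbb R^N$ with squared norm at most $v$, then the AM–GM inequality gives

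$$\gamma_n\le\tfrac N2\log(1+nv/N).\tag{15}$$

### D.1 Parts (a) and (b)

Let $1\le N\le T$ and $0<\eta\le1$. Take $\mathcal A=[2N]$, $\mu_0=\delta_0$, standard Gaussian noise and $r=s$. For $\theta\in[2N]$ let

$$f_\theta(s,a,\mu)=\eta\,\chi(\mu)\,\mathbf 1\{a=\theta\}.$$

These maps are 2-Lipschitz. Since $W_1(\mu_1,\delta_0)\ge\sqrt{2/\pi}>1/2$, we have $\chi(\mu_1)=0$. The feature map $\eta\chi(\mu)\mathbf e_a\in\mathbb R^{2N}$ gives $B=1$ and, by (15), $\gamma_n\le N\log(1+n\eta^2/(2N))$.

Until the learner plays $\theta$, its observations are those produced by $f=0$. For uniform $\theta$, it therefore plays $\theta$ within the first $N$ episodes with probability at most $1/2$. So the minimax regret is at least $\eta N/2$.

For (a), take either $N=T$ and $\eta=\sqrt{\Gamma/n}$, or $N=\min\{T,\lfloor\Gamma/\log(1+n)\rfloor\}$ and $\eta=1$, whichever makes $\eta N$ larger. For (b), take $N=T$ and $\eta=T^{-\kappa}$. Since $\log(1+x)\le x^\alpha/\alpha$, we get $\gamma_n\le T\log(1+nT^{-1/\alpha})\le n^\alpha/\alpha$. $\square$

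### D.2 Part (c)

We arrange that all suboptimal actions produce exactly the same flow. The device is a switching component from discrete tomography (Herman and Kuba, 1999): a signed measure whose projections vanish in many directions.

**The problem.** Put $m=\lceil1/\alpha\rceil$, $D=\lceil(C_1T)^\alpha\rceil$ and $\eta=D^{-\kappa}$, so that $\eta^2/D=D^{-1/\alpha}$. The constant $C_1$ depends only on $\alpha$ and is large enough that $\eta\le1/(3m)$.

Identify $\mathcal A$ with $[D]^m$. Identify the pairs $(c,y)\in\{0,\dots,m\}\times\{0,1\}^m$ with the states $3,4,5,\dots$. Extend $c$ and each $y_j$ to piecewise linear functions of $s\in\mathbb R$, constant beyond the first and last of these states. With $|y|=\sum_jy_j$, let

$$\mu_0(c,y)=\frac{1+(-1)^{|y|}\mathbf 1\{c=|y|\}}{2^m(m+1)}.$$

This is a probability measure because $\sum_y(-1)^{|y|}=0$. For $\theta\in[D]^m$ let

$$f_\theta(s,a,\mu)=\eta\,\chi(\mu)\Big[c+\sum_{j=1}^m(1-y_j)+\sum_{j=1}^m(2y_j-1)\mathbf 1\{a_j=\theta_j\}\Big].$$

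Put $\xi=\pi/(2\eta)$. The noise has density $q(x)\propto\varphi(x)(1+\eta\cos\xi x)$, where $\varphi$ is the standard normal density. It is symmetric and $q\le2\varphi$, so it is sub-Gaussian. The reward is $r=\xi^{-1}\cos(\xi s)$.

The bracket in $f_\theta$ lies in $[0,2m]$, which gives $L_f\le4m\eta\le2$. The mean of $\mu_1$ lies in $[0,1]$ and that of $\mu_0$ is at least $3$, so $\chi(\mu_1)=0$. Take the feature map

$$\eta\chi(\mu)\Big(c+\sum_j(1-y_j),\ \big((2y_j-1)\mathbf 1\{a_j=i\}\big)_{j\le m,\,i\le D}\Big)\in\mathbb R^{1+mD}.$$

Its squared norm is at most $5m^2\eta^2\le1$, and we may take $B=\sqrt{m+1}$. By (15),

$$\gamma_n\le mD\log(1+5mnD^{-1/\alpha})\le C_\alpha n^\alpha.$$

**The flow.** Split $\mu_0$ into its uniform part and its signed part. For every $a$ and $\theta$, the uniform part is mapped by $f_\theta$ to the law of $\eta(c+\mathrm{Bin}(m,\frac12))$ with $c$ uniform and independent.

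On the signed part $c=|y|$. There, coordinate $j$ contributes $2y_j$ to the bracket if $a_j=\theta_j$, and $1$ otherwise. If some $a_j\ne\theta_j$, flipping $y_j$ preserves the value and reverses the sign, so the image of the signed part is zero. Hence every $a\ne\theta$ gives the same distribution $\mu_1=\mu^\circ$, which does not depend on $\theta$.

If $a=\theta$, the value on the signed part is $2\eta|y|$, and $\cos(2\xi\eta|y|)=(-1)^{|y|}$. So $\mathbb E\cos(\xi f_\theta)$ increases by $1/(m+1)$. By symmetry of the noise, the expected reward at step $1$ is $\xi^{-1}\,\mathbb E\cos(\xi f_\theta)\,\mathbb E\cos(\xi\omega)$. A Gaussian integral gives

$$\mathbb E\cos(\xi\omega)=\frac{e^{-\xi^2/2}+\frac\eta2(1+e^{-2\xi^2})}{1+\eta e^{-\xi^2/2}}\ge\frac\eta4.$$

So each episode with $a\ne\theta$ has regret at least $\eta^2/(2\pi(m+1))$.

**The trajectory.** For $|w|\le m\eta$, the log-ratio $\lambda(x)=\log(q(x)/q(x-w))$ satisfies $|\lambda(x)|\le|wx|+w^2/2+4\eta$. Therefore

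$$\mathrm{KL}\big(q\,\|\,q(\cdot-w)\big)=\mathbb E_q[\lambda+e^{-\lambda}-1]\le\tfrac12\mathbb E_q\big[\lambda^2e^{|\lambda|}\big]\le C_m\eta^2,$$

where $C_m$ depends only on $m$.

Let $\mathbb P_\theta$ be the law of the interaction in which the trajectory follows $f_\theta$, but the learner is always shown $\mu^\circ$ at step $1$. It agrees with the true interaction until $\theta$ is first played, so the probability of ever playing $\theta$ is the same under both. Define $\mathbb P_*$ in the same way, with all indicators in $f_\theta$ replaced by zero.

The transition laws under $\mathbb P_*$ and $\mathbb P_\theta$ differ only when $a_j=\theta_j$ for some $j$, and then by a shift of at most $m\eta$. For each action, this happens for at most a fraction $m/D$ of the parameters. By the chain rule, the average of $\mathrm{KL}(\mathbb P_*\|\mathbb P_\theta)$ over $\theta$ is at most $C_m\eta^2mT/D\le mC_m/C_1$.

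Under $\mathbb P_*$, a uniform $\theta$ is played with probability at most $T/D^m\le1/C_1$. By Pinsker's and Jensen's inequalities, the true probability of ever playing a uniform $\theta$ is at most

$$\frac1{C_1}+\sqrt{\frac{mC_m}{2C_1}}\le\frac12$$

for $C_1$ large enough. Since $\eta^2=D^{1-1/\alpha}$ and $D\le2(C_1T)^\alpha$, the minimax regret is at least $T\eta^2/(4\pi(m+1))\ge c_\alpha T^\alpha$. $\square$
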